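# Families of Polynomials Are Complete Certificates for Probabilistic Termination with Continuous Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar and Sathiyanarayana gave a rule for almost-sure termination that is complete relative to first-order arithmetic, for programs with discrete probabilistic choice and bounded nondeterminism. They left open whether relative completeness survives continuous sampling. We show that it does, and that the certificates can be built from polynomials with rational coefficients. Our programs have real variables, computable continuous primitives, exact comparisons, and uniform sampling.

Under bounded nondeterminism, such a program terminates almost surely exactly when there is a sequence of non-negative polynomials whose $n$-th member satisfies $n$ one-step inequalities on a compact set, at rates independent of $n$. These premises form one sentence of arithmetic. Similar rules prove exact bounds on the termination probability that hold under all schedulers. If the primitives are also semialgebraic, the certificate of almost-sure termination is computable from the program text, and one $\Pi^0_2$ sentence replaces the arithmetic oracle. This is optimal. For unbounded real-valued nondeterminism, we give a complete rule for almost-sure termination and lower bounds, whose certificates are computable well-founded trees together with polynomials.

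## 1 Introduction

A probabilistic program is *almost-surely terminating* (AST) if it halts with probability one under every resolution of its nondeterministic choices. For infinite-state programs, AST is usually proved with a certificate: a function on states that satisfies inequalities involving a single execution step.

Majumdar and Sathiyanarayana [1] proved that this method is complete for programs with rational variables, discrete probabilistic choice, and bounded demonic nondeterminism. Every AST program of that kind has a supermartingale and a compatible variant. Both are definable in first-order arithmetic, so the rule is complete relative to $\mathsf{Th}(\mathbb Q)$.

Their theorem leaves two questions. The first, which they pose, is whether there is a relatively complete rule for programs that sample from continuous distributions. The difficulty is that the premises of a rule now quantify over real states, and a language with quantifiers over both reals and integers is as strong as second-order arithmetic. The second question is how simple the certificates can be. Those of [1] are real-valued functions defined through Dedekind cuts, whereas tools search for polynomials. A single polynomial certificate need not exist [4].

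We address both questions by using a sequence of polynomials. Each member is checked on a compact set of transitions, and these sets exhaust the program. The supermartingale is the lower limit of the sequence and never has to be checked itself.

Throughout, programs have real variables and a rational initial state. Their primitives are computable continuous functions, their comparisons are exact, and they sample from the uniform distribution. Gaussian, exponential, and Cauchy samples can be programmed from these. The state space need not be bounded, and the boundary of a guard may be hit with positive probability.

***Qualitative Termination.*** Our rule asks for rates $\lambda_r\in(0,1)$ and non-negative polynomials $P_n$ that are below $1$ at the initial state. On the $n$-th compact set they must satisfy
$$P_n>(1-\lambda_r)\,\mathbb E[P_n\text{ after one step}]+\lambda_r\, r\qquad (r=1,\dots,n).$$
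Each such check is semi-decidable, so the premises belong to first-order arithmetic. Under bounded nondeterminism the rule is complete. The main tool is an approximation lemma: on a compact set of transitions, any Borel solution of finitely many discounted inequalities can be replaced by a polynomial one, at arbitrarily small cost at the initial state.

***Quantitative Termination.*** Under bounded nondeterminism, the same lemma gives relatively complete rules for lower and upper bounds that hold under all schedulers. No gap between the bound and the true probability is needed.

***Unbounded Nondeterminism.*** If the demon may choose real numbers, no rule is complete relative to $\mathsf{Th}(\mathbb Q)$. However, up to a small probability, each scheduler stays within a fixed sequence of compact sets, one for each time step. We give polynomial certificates for finite prefixes of such sequences, and a well-founded tree shows that every sequence is covered.

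***Other Related Work.*** The supermartingale-and-variant rule has been extended to weak Feller systems [3] and, by Labbadi et al. [2], to general Markov processes. Abate et al. [5] build certificates for $\omega$-regular properties on termination rules. Completeness in [2] means that suitable measurable functions exist. Our concern is the form of the certificates, their computability, and the oracle needed to check them.

Batz et al. [6] give a relatively complete assertion language for discrete programs. For continuous sampling, Beutner and Ong [7] prove that AST is $\Pi^0_2$-complete for a functional language without nondeterminism, under conditions on the primitives. Batz et al. [8] verify bounds on expectations through Riemann sums.

Several of our ingredients are known. Taken alone, each of our discounted inequalities is an affine transform of the scaled submartingale condition of [9, 10]. Summing bounded supermartingales to obtain an unbounded one is the idea of [1], which follows [11]. Approximating a continuous solution with slack by a polynomial is familiar from optimal control [12]. Closest to our approximation lemma, Xue [13] proves that discounted polynomial barriers are complete for reach-avoid bounds that hold with a strict margin, under regularity assumptions on the system. AST leaves no margin, and Example 3.1 shows that certificates for it can be necessarily very discontinuous.

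***Contributions.*** For the programs described above, we prove the following.

1. Under bounded nondeterminism, sequences of rational polynomials give rules that are sound and complete relative to $\mathsf{Th}(\mathbb Q)$, both for AST and for exact bounds over all schedulers (Theorems 3.5, 4.1 and 4.2). This answers the question of [1], and the completeness of their AST rule follows (Section 6).
2. If the primitives are also semialgebraic, as they are for every program of [1], one algorithm produces the AST certificate from the program text. A single $\Pi^0_2$ sentence establishes its validity, and $\Sigma^0_2$ sentences cannot suffice (Theorem 3.7).
3. Under unbounded real-valued nondeterminism, polynomials and computable well-founded trees give a sound and complete rule for AST and lower bounds (Theorem 5.2).

## 2 Probabilistic Programs

### 2.1 Syntax and Semantics

**Definition 2.1 (Control Flow Graphs).** A CFG $\mathcal G$ has a finite set $L$ of locations including a terminal location $l_{out}$, a state space $\Sigma=L\times\mathbb R^d$, an initial state $\sigma_0\in L\times\mathbb Q^d$, and finitely many *commands*. A command consists of:

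- a source location $l$ and a number $m\ge0$ of demonic parameters;
- a guard $D\subseteq\mathbb R^{d+m}$, built with $\wedge$ and $\vee$ from atoms $g\ge0$ and $g>0$, where $g:\mathbb R^{d+m}\to\mathbb R$;
- finitely many branches $(p_i,l_i,u_i)$, where the $p_i:D\to[0,1]$ sum to $1$, $l_i\in L$, and $u_i:D\times[0,1]\to\mathbb R^d$.

The *primitives* $g,p_i,u_i$ are continuous on their domains and computable in the sense of computable analysis [14].

We say that $\mathcal G$ has *bounded nondeterminism* if $m=0$ for every command. Guards may still overlap. We call $\mathcal G$ *semialgebraic* if its primitives are given by parameter-free formulas over $(\mathbb R,+,\times,<)$. Continuous functions given in this way are computable from their formulas, by the decision procedure for real closed fields [15].

A program of [1], read over the reals, is a semialgebraic CFG with bounded nondeterminism. Real states at which its probabilities are ill-defined are unreachable and can be sent to $l_{out}$.

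***Moves.*** A *move* $\mu$ is a command together with a point $(x,a)$ of its guard. It starts at the state $\sigma_\mu=(l,x)$. It picks branch $i$ with probability $p_i(x,a)$, draws $\omega$ uniformly from $[0,1]$, and goes to $(l_i,u_i(x,a,\omega))$. For Borel $f:\Sigma\to[0,\infty]$, put
$$\mathbb E_\mu f=\sum_i p_i(x,a)\int_0^1 f\bigl(l_i,u_i(x,a,\omega)\bigr)\,d\omega,$$
with $0\cdot\infty=0$. Every state must have a move, and the only command at $l_{out}$ leaves the state unchanged. To sample from a distribution with computable quantile function $q$ on $(0,1)$, execute $x:=\omega$ and then $x:=q(x)$ under the guard $0<x<1$.

Moves are topologized as the disjoint union of the guards. If $f$ is continuous, so is $\mu\mapsto\mathbb E_\mu f$. If $f$ is bounded and upper semicontinuous (u.s.c.), so is $\mu\mapsto\mathbb E_\mu f$, by the reverse Fatou lemma.

***Truncations.*** Let $M$ be the set of moves that start at non-terminal states. For $n\ge1$, obtain $M_n\subseteq M$ by intersecting each guard with $[-n,n]^{d+m}$ and replacing each atom $g>0$ by $g\ge1/n$. The sets $M_n$ are compact and increasing, and their union is $M$. Write $S_n=\{\sigma_\mu:\mu\in M_n\}$.

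***Schedulers.*** A scheduler $\mathfrak s$ assigns to each finite history a move from its last state, in a Borel and possibly randomized way. It induces a probability measure $\mathbb P_{\mathfrak s}$ on runs $X_0,\mu_0,X_1,\mu_1,\dots$ with $X_0=\sigma_0$. We use the following selection theorem.

**Fact 2.2** ([16, Proposition 7.33]). *Let $K$ be a compact set of moves and let $\varphi:K\to\mathbb R$ be u.s.c. Then $\sigma\mapsto\max\{\varphi(\mu):\mu\in K,\ \sigma_\mu=\sigma\}$ is u.s.c. on $\{\sigma_\mu:\mu\in K\}$, and a maximizer can be chosen as a Borel function of $\sigma$.*

Taking $\varphi=0$ and the least $n$ with $\sigma\in S_n$ gives a *default* scheduler.

### 2.2 The Termination Problem

Let $T$ be the first time at which the run is at $l_{out}$. Define $\Pr_{\rm term}(\mathcal G)=\inf_{\mathfrak s}\mathbb P_{\mathfrak s}(T<\infty)$. The CFG is AST if this number is $1$.

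### 2.3 The Unrolling Lemma

Suppose that $\mathcal G$ has bounded nondeterminism. Let $h_0$ be the indicator of the non-terminal states, and let
$$h_{j+1}(\sigma)=\max\{\mathbb E_\mu h_j:\sigma_\mu=\sigma\}.$$
These functions are Borel and decrease with $j$. The first part of the next lemma is a standard dynamic programming argument. It takes the place of the unrolling lemma used in [1].

**Lemma 2.3 (Unrolling).** *Under bounded nondeterminism, $\lim_j h_j(\sigma_0)\le1-\Pr_{\rm term}(\mathcal G)$. If $\mathcal G$ is also semialgebraic, $h_j(\sigma_0)$ can be computed to any precision from $\mathcal G$ and $j$.*

*Proof.* Let $h=\lim_j h_j$. Each state has finitely many moves, so bounded convergence gives $h(\sigma)=\max\{\mathbb E_\mu h:\sigma_\mu=\sigma\}$. The scheduler that takes the first maximizing command is Borel, and under it $h(X_t)$ has expectation $h(\sigma_0)$. Since $h\le h_0$, we get $\mathbb P_{\mathfrak s}(T>t)\ge h(\sigma_0)$ for all $t$. This proves the first claim.

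Call $f:\Sigma\to[0,1]$ a *step function* if it takes finitely many rational values, each on a semialgebraic set. For each value $v$ and each branch, the set $\{(x,\omega):f(l_i,u_i(x,\omega))=v\}$ is semialgebraic. Cylindrical decomposition [15] splits the $x$-space into finitely many cells. Over each cell, the fibres of this set are finite unions of points and intervals with semialgebraic endpoints. The length of the fibre is therefore a semialgebraic function of $x$.

It follows that $\sigma\mapsto\max\{\mathbb E_\mu f:\sigma_\mu=\sigma\}$ is semialgebraic. Rounding it up to a multiple of $1/N$ gives another step function. All these operations are effective, and the unrounded operation does not increase distances in the supremum norm. Hence $j$ rounds starting from $h_0$ compute $h_j$ to within $j/N$. ∎

### 2.4 The Approximation Lemma

A *square* is a function on $\Sigma$ that, at each location, is the square of a polynomial with rational coefficients. A *constraint* on unknown functions $f_0,\dots,f_k$ has the form
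$$f_i(\sigma_\mu)\ge\alpha\,\mathbb E_\mu f_j+\beta\quad\text{for all }\mu\in K,$$
where $K$ is a compact set of moves, $0\le\alpha<1$, and $\beta\ge0$.

**Lemma 2.4 (Approximation).** *Suppose that finitely many constraints are satisfied by Borel functions $W_0,\dots,W_k:\Sigma\to[0,\infty]$ with $W_0(\sigma_0)<c$. Then they are satisfied, with strict inequalities, by squares $P_0,\dots,P_k$ with $P_0(\sigma_0)<c$.*

The $W_i$ may be infinite on a dense set, so we cannot approximate them directly. We instead apply the classical Lipschitz regularization to the constraints, and use the $W_i$ only for comparison.

*Proof.* Let $\gamma<1$ be the largest $\alpha$ that occurs. Choose $C>0$ such that $\beta\le(1-\alpha)C$ in every constraint. Fix a metric $\rho$ inducing the topology of $\Sigma$.

*Step 1: continuous solutions.* For $N\ge1$ and a tuple $f$ of continuous functions $\Sigma\to[0,C]$, define
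$$(F_Nf)_i(\sigma)=\max\Bigl\{0,\ \max\bigl[\alpha\,\mathbb E_\mu f_j+\beta-N\rho(\sigma,\sigma_\mu)\bigr]\Bigr\}.$$
The inner maximum ranges over the constraints with $f_i$ on the left and over the moves in their sets $K$. It is $-\infty$ if there are none.

Each $(F_Nf)_i$ is $N$-Lipschitz with values in $[0,C]$. The operator $F_N$ is monotone and is a $\gamma$-contraction in the supremum norm. Its fixed point $f^N$ satisfies every constraint, as one sees by taking $\sigma=\sigma_\mu$. Since $F_{N+1}f^N\le f^N$, iterating $F_{N+1}$ gives $f^{N+1}\le f^N$. Let $f^\infty$ be the pointwise limit.

*Step 2: comparison with $W$.* Put
$$\Delta=\sup_{i,\sigma}\max\{0,f_i^\infty(\sigma)-W_i(\sigma)\}\le C.$$
Take $i$ and $\sigma$ with $f_i^\infty(\sigma)>0$. For each $N$, the value $f_i^N(\sigma)$ is positive, so it is attained in the inner maximum by some constraint and some move $\mu_N$. This move satisfies $\rho(\sigma,\sigma_{\mu_N})\le C/N$. Along a subsequence, the constraint is fixed and $\mu_N$ converges to some $\mu\in K$ with $\sigma_\mu=\sigma$. For $N\ge N'$ in this subsequence,
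$$f_i^\infty(\sigma)\le f_i^N(\sigma)\le\alpha\,\mathbb E_{\mu_N}f_j^{N'}+\beta.$$
Let $N\to\infty$ using continuity, and then let $N'\to\infty$ using bounded convergence. This gives
$$f_i^\infty(\sigma)\le\alpha\,\mathbb E_\mu f_j^\infty+\beta\le\alpha\,\mathbb E_\mu W_j+\beta+\alpha\Delta\le W_i(\sigma)+\gamma\Delta.$$
Thus $\Delta\le\gamma\Delta$, so $\Delta=0$. We can therefore fix $N$ and $\eta>0$ with $f_0^N(\sigma_0)+2\eta<c$.

*Step 3: polynomials.* The functions $f_i^N+\eta$ satisfy every constraint with slack at least $(1-\gamma)\eta$. Let $Z$ consist of $\sigma_0$ and all start states and possible successors of the moves in the sets $K$. This set is compact. Apply the Weierstrass theorem to $\sqrt{f_i^N+\eta}$ at each location. We obtain squares $P_i$ within $(1-\gamma)\eta/3$ of $f_i^N+\eta$ on $Z$. They satisfy all constraints strictly, and $P_0(\sigma_0)<c$. ∎

### 2.5 Assertion Language

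As in [1], assertions are first-order formulas over $(\mathbb Q,+,\times,<)$. The natural numbers are definable there [17], and hence so is every arithmetical relation between finite objects, such as rationals and squares. We fix a numbering of the squares. A rule is *complete relative to* $\mathsf{Th}(\mathbb Q)$ if, whenever its conclusion holds, there are formulas defining certificates for which the premises form a true sentence of this language.

The next lemma removes the quantification over real states.

**Lemma 2.5.** *Given $\mathcal G$, $n$, squares $P,Q$, and rationals $\alpha,\beta$, the statement "$P(\sigma_\mu)>\alpha\,\mathbb E_\mu Q+\beta$ for all $\mu\in M_n$" is semi-decidable.*

*Proof.* Consider one command, with guard $D$. The difference $\Phi$ of the two sides is computable on $D$, because composition and integration over $[0,1]$ preserve computability [14]. So we can enumerate open rational boxes whose union meets $D$ exactly in $\{\Phi>0\}$.

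The complement of the truncated guard is a positive Boolean combination of strict inequalities between computable functions. We can therefore also enumerate open rational boxes whose union is this complement.

The statement holds for the command exactly when the two families together cover $[-n,n]^{d+m}$. By compactness, this happens exactly when a finite subfamily covers it, which is decidable for each finite subfamily. ∎

## 3 Almost-Sure Termination

### 3.1 The Rule of Majumdar and Sathiyanarayana

We first recall the rule of [1], with expectations in place of finite sums.

> **Proof Rule 3.1: Supermartingale and Variant [1].** To prove that $\mathcal G$ is AST, find a Borel set $\mathsf{Inv}\ni\sigma_0$ that moves from $\mathsf{Inv}$ leave with probability $0$. Find also Borel functions $V:\mathsf{Inv}\to[0,\infty)$ and $U:\mathsf{Inv}\to\mathbb N$, vanishing exactly at terminal states, such that:
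>
> 1. $\mathbb E_\mu V\le V(\sigma_\mu)$ for every move from $\mathsf{Inv}$;
> 2. for each $r$, $U$ is bounded on $\{V\le r\}$, and there is $\epsilon_r>0$ such that every move in $M$ from this set lowers $U$ with probability at least $\epsilon_r$.

With continuous sampling, even linear programs force these objects out of the usual template classes.

**Example 3.1 (Reading binary digits).** Consider the following program.

```
x := Uniform[0,1]
loop:
  if x < 1/2:  x := 2x
  else:        with probability 1/2 halt, otherwise x := 2x - 1
```

Almost every $x$ has infinitely many binary digits equal to $1$, so the program is AST. At the loop head, $\mathsf{Inv}$ must contain almost every $x\in[0,1)$. It cannot contain $0$, where $U$ cannot decrease. Hence it contains no dyadic rational in $[0,1)$, since each of these leads to $0$ with positive probability.

Within $[0,1)$, the invariant thus has full measure and empty interior. A semialgebraic subset of the line with empty interior is finite. So $\mathsf{Inv}$ is not even a countable union of semialgebraic sets. ∎

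### 3.2 The Polynomial Rule

> **Proof Rule 3.2: Polynomial Rule for AST.** To prove that $\mathcal G$ is AST, find rationals $\lambda_1,\lambda_2,\ldots\in(0,1)$ and squares $P_1,P_2,\dots$ such that, for every $n$:
>
> 1. $P_n(\sigma_0)<1$;
> 2. $P_n(\sigma_\mu)>(1-\lambda_r)\,\mathbb E_\mu P_n+\lambda_r r$ for all $\mu\in M_n$ and all $1\le r\le n$.

For intuition, suppose that before each step an alarm rings with probability $\lambda_r$. If it rings before termination, the run stops and a prize $r$ is paid. The premises bound the expected prize by $1$. A non-terminating run collects the prize almost surely, so such runs have probability at most $1/r$. It is essential that $\lambda_r$ does not depend on $n$.

Call a Borel function $W:\Sigma\to[0,\infty]$ a *$(\lambda,b)$-supersolution*, for $0<\lambda<1$ and $b>0$, if
$$W(\sigma_\mu)\ge(1-\lambda)\,\mathbb E_\mu W+\lambda b\quad\text{for all }\mu\in M.\tag{1}$$

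**Lemma 3.2.**

*(a) If $W$ is a $(\lambda,b)$-supersolution, then $b\,\mathbb P_{\mathfrak s}(T=\infty)\le W(\sigma_0)$ for every scheduler.*

*(b) If, for all large $n$, the square $P_n$ satisfies the inequality in (1) on $M_n$, then $\liminf_nP_n$ is a $(\lambda,b)$-supersolution.*

*Proof.* (a) Let $a_t$ be the expectation of $W(X_t)\mathbf 1_{T>t}$. By (1) and $W\ge0$,
$$a_t\ge(1-\lambda)a_{t+1}+\lambda b\,\mathbb P_{\mathfrak s}(T=\infty).$$
Iterating gives $W(\sigma_0)\ge a_0\ge(1-(1-\lambda)^t)\,b\,\mathbb P_{\mathfrak s}(T=\infty)$ for all $t$.

(b) Each $\mu\in M$ lies in $M_n$ for all large $n$. Squares are non-negative, so Fatou's lemma gives $\liminf_n\mathbb E_\mu P_n\ge\mathbb E_\mu\liminf_nP_n$. Now take lower limits in the inequality for $\mu$. ∎

**Lemma 3.3 (Soundness).** *Rule 3.2 is sound for every CFG.*

*Proof.* By Lemma 3.2(b), $V=\liminf_nP_n$ is a $(\lambda_r,r)$-supersolution for every $r$, and $V(\sigma_0)\le1$. By part (a), $\mathbb P_{\mathfrak s}(T=\infty)\le1/r$ for all $\mathfrak s$ and $r$. ∎

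For completeness, we first handle one rate at a time. For rationals $\lambda\in(0,1)$ and $c$, let $\mathsf{Test}(\lambda,c)$ be the following statement.

> For every $n$ there is a square $P$ with $P(\sigma_0)<c$ and $P(\sigma_\mu)>(1-\lambda)\,\mathbb E_\mu P+\lambda$ for all $\mu\in M_n$.

By Lemma 2.5, $\mathsf{Test}$ is an arithmetical relation.

**Lemma 3.4.** *Let $\mathcal G$ have bounded nondeterminism. If $j\lambda+h_j(\sigma_0)<c$ for some $j$, then $\mathsf{Test}(\lambda,c)$ holds. If $c>1-\Pr_{\rm term}(\mathcal G)$, this is the case for all sufficiently small $\lambda$.*

*Proof.* Let $W=\sum_{i\ge0}\lambda(1-\lambda)^ih_i$. For $\mu\in M$ we have $h_0(\sigma_\mu)=1$ and $h_{i+1}(\sigma_\mu)\ge\mathbb E_\mu h_i$. Hence $W$ is a $(\lambda,1)$-supersolution. Since the $h_i$ decrease, $W(\sigma_0)\le j\lambda+h_j(\sigma_0)<c$. Apply Lemma 2.4 on each $M_n$. The last claim follows from Lemma 2.3. ∎

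**Theorem 3.5 (Completeness).** *For CFGs with bounded nondeterminism, Rule 3.2 is complete relative to $\mathsf{Th}(\mathbb Q)$.*

*Proof.* Let $\mathcal G$ be AST, and put $c_r=2^{-r-1}/r$. By Lemma 3.4 there are rates $\lambda_r$ with $\mathsf{Test}(\lambda_r,c_r)$. We show that any such rates extend to a certificate.

By Lemma 3.2(b), there is a $(\lambda_r,1)$-supersolution with value at most $c_r$ at $\sigma_0$. Let $W_r$ be its minimum with $1$. This is still a $(\lambda_r,1)$-supersolution, because $(1-\lambda_r)\mathbb E_\mu W_r+\lambda_r\le1$. Since $\mathbb E_\mu W_r\le1$, it also satisfies
$$W_r(\sigma_\mu)\ge\mathbb E_\mu W_r\quad\text{for all }\mu\in M.\tag{2}$$

Define $W=\sum_{r\ge1}rW_r$, so that $W(\sigma_0)\le1/2$. Fix $r$ and $\mu\in M$. Use (1) for the $r$-th summand and (2) for the others:
$$W(\sigma_\mu)\ge(1-\lambda_r)\,r\,\mathbb E_\mu W_r+\lambda_rr+\sum_{q\ne r}q\,\mathbb E_\mu W_q\ge(1-\lambda_r)\,\mathbb E_\mu W+\lambda_rr.$$
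So $W$ satisfies the $n$ constraints of premise 2 in their non-strict form. Lemma 2.4 supplies $P_n$.

For definability, take $\lambda_r=1/k$ for the least $k\ge2$ with $\mathsf{Test}(1/k,c_r)$. Take $P_n$ to be the first square that satisfies both premises for $n$. By Lemma 2.5, both sequences are arithmetical, and the assertion that they satisfy the rule is a sentence of arithmetic. ∎

**Example 3.6 (A continuous random walk).** Start at $x=1$ and repeat $x:=x+2\omega-1$ while $x>0$. For rational $0<\theta\le1$, let $\lambda=\theta^2/7$. At the loop head, put $W=1-e^{-\theta(x+2)}$ for $x\ge-1$ and $W=1$ for $x<-1$. Put $W=0$ at $l_{out}$.

For $x>0$, inequality (1) with $b=1$ reduces to $(1-\lambda)\sinh(\theta)/\theta\ge1$. This holds because $\sinh(\theta)/\theta\ge1+\theta^2/6$. For the exit step, we have $W\ge1-e^{-\theta}\ge\lambda$. Finally, $W(\sigma_0)<3\theta$.

Taking $\theta=c_r/3$, Lemma 2.4 gives $\mathsf{Test}(c_r^2/63,c_r)$. The rule therefore applies with the explicit rates $\lambda_r=c_r^2/63$. ∎

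### 3.3 Computable Certificates

**Theorem 3.7.** *There is an algorithm that, given a semialgebraic CFG $\mathcal G$ with bounded nondeterminism, prints a list $\lambda_1,P_1,\lambda_2,P_2,\dots$ in which every $P_n$ satisfies the premises of Rule 3.2 for $n$. The list is infinite if and only if $\mathcal G$ is AST.*

*Proof.* At stage $n$, search for $j$ and $k\ge2$ with $j/k+h_j(\sigma_0)<c_n$. This inequality is semi-decidable by Lemma 2.3. Print $\lambda_n=1/k$. Then dovetail the test of Lemma 2.5 over all squares until one satisfies the premises for $n$, and print it as $P_n$.

Suppose that $\mathcal G$ is AST. The searches for rates do not depend on the polynomials. By Lemma 3.4 they all succeed and give $\mathsf{Test}(\lambda_r,c_r)$. The searches for polynomials then succeed by the proof of Theorem 3.5. Conversely, an infinite list proves AST by Lemma 3.3. ∎

The only fact needed from the oracle is now that a given deterministic algorithm prints infinitely many items. This is one $\Pi^0_2$ sentence.

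No effective proof system that uses only true $\Sigma^0_2$ sentences can be sound and complete. Its provable statements would form a $\Sigma^0_2$ set, whereas AST is $\Pi^0_2$-hard already for discrete programs [18].

## 4 Quantitative Termination

In this section, $p\in[0,1]$ is any real whose Dedekind cut is definable in arithmetic.

### 4.1 Lower Bounds

> **Proof Rule 4.1: Lower Bounds.** To prove $\Pr_{\rm term}(\mathcal G)\ge1-p$, find for each rational $c>p$ a rational $\lambda_c\in(0,1)$ and squares $P_{c,1},P_{c,2},\dots$ that witness $\mathsf{Test}(\lambda_c,c)$.

**Theorem 4.1.** *Rule 4.1 is sound. Under bounded nondeterminism, it is complete relative to $\mathsf{Th}(\mathbb Q)$.*

*Proof.* By Lemma 3.2, $\mathsf{Test}(\lambda_c,c)$ implies $\mathbb P_{\mathfrak s}(T=\infty)\le c$ for every scheduler. This gives soundness. Conversely, Lemma 3.4 provides witnesses for every rational $c>p$. Choosing least witnesses, as in Theorem 3.5, makes them definable uniformly in $c$. ∎

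Under bounded nondeterminism, we thus have $1-\Pr_{\rm term}(\mathcal G)=\inf\{c:\exists\lambda\ \mathsf{Test}(\lambda,c)\}$. So the exact value is itself an admissible choice of $p$.

### 4.2 Upper Bounds

Like the premises of the upper-bound rule in [1], the next rule bounds the termination probability under every scheduler.

> **Proof Rule 4.2: Upper Bounds.** To prove $\mathbb P_{\mathfrak s}(T<\infty)\le p$ for all $\mathfrak s$, find squares $P_1,P_2,\dots$ such that, for every $n$:
>
> 1. $P_n(\sigma_0)<p+1/n$;
> 2. $P_n>1$ on $\{l_{out}\}\times[-n,n]^d$;
> 3. $P_n(\sigma_\mu)>(1-1/n)\,\mathbb E_\mu P_n$ for all $\mu\in M_n$.

**Theorem 4.2.** *Rule 4.2 is sound. Under bounded nondeterminism, it is complete relative to $\mathsf{Th}(\mathbb Q)$.*

*Proof.* By Fatou's lemma, $V=\liminf_nP_n$ does not increase in expectation under any move. It is at least $1$ at terminal states and at most $p$ at $\sigma_0$. Hence $\mathbb P_{\mathfrak s}(T\le t)\le p$ for all $t$.

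For completeness, let $q_0=1-h_0$ and $q_{j+1}(\sigma)=\max\{\mathbb E_\mu q_j:\sigma_\mu=\sigma\}$. These functions increase to a Borel function $q$ that equals $1$ at terminal states and satisfies $q(\sigma_\mu)\ge\mathbb E_\mu q$.

The scheduler that maximizes $\mathbb E_\mu q_{j-t-1}$ at each time $t<j$ terminates within $j$ steps with probability $q_j(\sigma_0)$. Thus $q(\sigma_0)\le p$. Apply Lemma 2.4 to $q$, reading premise 2 as a constraint with $\alpha=0$ and $\beta=1$ on the moves from the terminal box. Premise 2 is decidable, so choosing the first suitable square for each $n$ gives a definable sequence. ∎

## 5 Unbounded Nondeterminism

We now allow demonic parameters. This also covers termination for all real inputs, since the first command may choose the input.

Rule 3.2 is no longer complete. Suppose that the demon picks a real $x$, which is then decremented until it is negative. This program always halts, but its runs are arbitrarily long. Every $(\lambda,2)$-supersolution is therefore at least $2$ at $\sigma_0$.

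In fact, no sound rule can be complete relative to $\mathsf{Th}(\mathbb Q)$. Real choice simulates countable choice, for which termination is $\Pi^1_1$-hard even without probability [19]. We show that it suffices to add the well-foundedness of a computable tree.

### 5.1 The Tree Rule

Let $w=(n_0,\dots,n_k)$ be a non-empty word of positive integers. A *$c$-chain* for $w$ is a list of squares $P_0,\dots,P_k$ with $P_0(\sigma_0)<c$ such that
$$P_t(\sigma_\mu)>\mathbb E_\mu P_{t+1}\quad(t<k,\ \mu\in M_{n_t}),\qquad P_k(\sigma_\mu)>1\quad(\mu\in M_{n_k}).$$
For rational $c$, being a $c$-chain is semi-decidable by Lemma 2.5. A *tree* is a prefix-closed set of words. It is *well-founded* if it has no infinite branch.

> **Proof Rule 5.1: Tree Rule.** To prove $\Pr_{\rm term}(\mathcal G)\ge1-p$, and in particular AST when $p=0$, find for each rational $c>p$:
>
> 1. a well-founded tree $\mathcal T_c$;
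> 2. for every word outside $\mathcal T_c$, a $c$-chain for one of its non-empty prefixes.

The tree plays the role of a variant. Its nodes record only the truncations in which successive moves lie, and contain no program states. The soundness proof confines a scheduler to such truncations, much as runs of countable Markov decision processes are confined to finite sets in [20].

**Lemma 5.1 (Soundness).** *Rule 5.1 is sound for every CFG.*

*Proof.* Suppose that $\mathbb P_{\mathfrak s}(T=\infty)=c+\eta$ for a rational $c>p$ and some $\eta>0$. The sets $M_n$ increase to $M$, so for each $t$ there is $n_t$ with
$$\mathbb P_{\mathfrak s}(T=\infty,\ \mu_t\notin M_{n_t})<\eta\,2^{-t-1}.$$
Let $A_t$ be the event that $\mu_i\in M_{n_i}$ for all $i<t$. Then $\mathbb P_{\mathfrak s}(A_t)>c$ for every $t$.

The sequence $(n_t)$ leaves $\mathcal T_c$, so some prefix $(n_0,\dots,n_k)$ has a $c$-chain. For $t\le k$, let $b_t$ be the expectation of $P_t(X_t)\mathbf 1_{A_t}$. The event $A_{t+1}\subseteq A_t$ is determined once $\mu_t$ is chosen. Conditioning on the history up to $\mu_t$ and using $P_t\ge0$ therefore gives $b_{t+1}\le b_t$ for $t<k$. Since $P_k(X_k)>1$ on $A_{k+1}$,
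$$\mathbb P_{\mathfrak s}(A_{k+1})\le b_k\le b_0<c.$$
This is a contradiction. ∎

### 5.2 Completeness

**Theorem 5.2 (Completeness).** *From any CFG $\mathcal G$ and rational $c>0$, one can compute a decidable tree $\mathcal T_c$ and a computable assignment of chains satisfying premise 2 of Rule 5.1. If $c>1-\Pr_{\rm term}(\mathcal G)$, then $\mathcal T_c$ is well-founded. Hence Rule 5.1 is complete for all CFGs, with computable certificates.*

*Proof.* For each non-empty word, run a dovetailed search for a $c$-chain. Put $w$ in $\mathcal T_c$ if none of the searches for its non-empty prefixes succeeds within $|w|$ steps. This set is decidable and prefix-closed, and premise 2 holds by construction.

Now let $c>1-\Pr_{\rm term}(\mathcal G)$. It suffices to show that every infinite sequence $(n_t)$ has a prefix with a $c$-chain.

*Step 1: the truncated program.* Set $v_{k+1,k}=1$. For $t\le k$, define
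$$v_{t,k}(\sigma)=\max\{\mathbb E_\mu v_{t+1,k}:\mu\in M_{n_t},\ \sigma_\mu=\sigma\}$$
on the compact set $S_{n_t}$, and put $v_{t,k}=0$ elsewhere. By Fact 2.2 and downward induction on $t$, these functions are u.s.c. with values in $[0,1]$. They decrease in $k$, so their limits $v_t$ are u.s.c. too.

Fix $\sigma\in S_{n_t}$. For $k\ge t$, the sets
$$\{\mu\in M_{n_t}:\sigma_\mu=\sigma,\ \mathbb E_\mu v_{t+1,k}\ge v_t(\sigma)\}$$
are non-empty, compact, and decreasing in $k$. They have a common point $\mu$. By bounded convergence, this point satisfies $\mathbb E_\mu v_{t+1}\ge v_t(\sigma)$.

*Step 2: a scheduler.* At time $t$, if $X_t\in S_{n_t}$, choose a move from $X_t$ in $M_{n_t}$ that maximizes $\mathbb E_\mu v_{t+1}$. By Fact 2.2, this choice can be made Borel. If $X_t\notin S_{n_t}$, then $v_t(X_t)=0$, and we follow the default scheduler.

By Step 1, the expectation of $v_t(X_t)$ does not decrease with $t$. Each $v_t$ is at most $1$ and vanishes at terminal states. Hence $\mathbb P_{\mathfrak s}(T>t)\ge v_0(\sigma_0)$ for all $t$, and
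$$v_0(\sigma_0)\le1-\Pr\nolimits_{\rm term}(\mathcal G)<c.$$
So $v_{0,k}(\sigma_0)<c$ for some $k$.

*Step 3: polynomials.* The functions $W_t=4^tv_{t,k}$, for $t\le k$, satisfy the constraints
$$f_t(\sigma_\mu)\ge\tfrac14\,\mathbb E_\mu f_{t+1}\quad(t<k,\ \mu\in M_{n_t}),\qquad f_k(\sigma_\mu)\ge4^k\quad(\mu\in M_{n_k}).$$
Lemma 2.4 gives squares $Q_t$ that satisfy them strictly, with $Q_0(\sigma_0)<c$. The squares $P_t=4^{-t}Q_t$ form a $c$-chain for $(n_0,\dots,n_k)$. ∎

Join the trees $\mathcal T_{1/i}$, for $i\ge1$, under a common root. By Lemma 5.1 and Theorem 5.2, the result is one decidable tree, computed from $\mathcal G$, that is well-founded exactly when $\mathcal G$ is AST. This is a $\Pi^1_1$ condition, which matches the lower bound above.

## 6 Discussion: Translating Certificates

We close by relating Rule 3.2 to existing proof systems.

***From Rule 3.2 to Rule 3.1.*** Let $V=\liminf_nP_n$, reset to $0$ at terminal states. It remains a $(\lambda_r,r)$-supersolution for every $r$. By (1), it is positive at non-terminal states, and $\mathsf{Inv}=\{V<\infty\}$ is left with probability $0$.

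Put $\delta_k=\min(\lambda_1,\dots,\lambda_{k+1})$. For a move $\mu\in M$ from $\mathsf{Inv}$, let $v=V(\sigma_\mu)$ and $k=\lceil v\rceil$. Inequality (1) for $r=k+1$ gives $\mathbb E_\mu V\le v-\delta_k$. By Markov's inequality, the move lowers $V$ by at least $\delta_k/2$ with probability at least $\delta_k/(2k)$.

Divide each interval $[k-1,k]$ into $\lceil2/\delta_k\rceil$ equal parts. Let $U(\sigma)$ count the division points, including the integers, that lie in $[0,V(\sigma))$. The largest such point below $v$ is at least $v-\delta_k/2$, so the drop just described lowers $U$. The function $U$ is bounded on each sublevel set of $V$, and $\delta_k/(2k)$ is non-increasing in $k$.

Thus $(\mathsf{Inv},V,U)$ satisfies Rule 3.1. On rational states, all three objects are definable in arithmetic from the two sequences. Theorem 3.5 therefore implies the relative completeness of the AST rule of [1].

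***From antitone ranking functions.*** Kenyon-Roberts and Ong [21], following McIver et al. [22], use a function $V\ge0$ whose expectation drops by at least some $\delta_r>0$ at non-terminal states with $V\le r$. Given such a Borel function for a CFG, extend it by $\infty$ outside its invariant and scale it so that $V(\sigma_0)<1$.

For any rational $0<\lambda_r\le\min(1/2,\delta_r/r)$, this function is a $(\lambda_r,r)$-supersolution. Where $V\le r$, the drop covers the term $\lambda_rr$. Where $V>r$, the inequality follows from $\mathbb E_\mu V\le V(\sigma_\mu)$. Lemma 2.4 then produces the polynomials of Rule 3.2. Ranking supermartingales are the case of constant $\delta_r$.

***Limitations.*** Our certificates are infinite families, each described by a formula or an algorithm. We give no bound on the degrees of their members. For primitives that are not semialgebraic, we have shown only that the rates in Rule 3.2 are arithmetical. Completeness of the upper-bound rule is proved only under bounded nondeterminism.
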